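\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\setX}{\mathbb X}
\newcommand{\setB}{\mathbb B}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\spn}{\operatorname{span}}

\begin{document}

\title{Proximal Gradient on the Smooth Gap Function Is Optimal for Well-Posed Non-monotone Affine Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
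We determine the oracle complexity of affine variational inequalities (VIs) whose solution depends in a Lipschitz way on the constant term. No monotonicity, Minty condition or polyhedrality is assumed. If $\kappa$ is the condition number of the problem, then $\Theta(\kappa^2\log(1/\varepsilon))$ projections or proximal steps are necessary and sufficient to reach accuracy $\varepsilon$. The upper bound is independent of the dimension and is attained by the plain proximal gradient method on Fukushima's gap function. The lower bound holds for all randomized algorithms. Hence the accelerated rate $\kappa\log(1/\varepsilon)$, which is available for strongly monotone VIs and for arbitrary linear systems, is impossible for this class. We also show that the globally well-posed affine VIs are exactly those whose gap functions satisfy a Polyak--{\L}ojasiewicz inequality uniformly in the constant term. Finally, a homotopy scheme solves every globally well-posed smooth VI from any initial point, again at a dimension-free cost.
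\end{abstract}

\section{Introduction}\label{sec:intro}

Given a mapping $F:\RR^d\to\RR^d$ and a proper closed convex function $f$, consider the variational inequality problem
\[
\mbox{(VIP)}\qquad\mbox{Find $x^*\in\dom f$ such that}\quad\langle F(x^*),x-x^*\rangle+f(x)-f(x^*)\ge0,\quad\forall x\in\RR^d.
\]
Equivalently, $0\in F(x^*)+\partial f(x^*)$. The VI over a closed convex set $\setX$ is the case where $f$ is the indicator function $\mathcal I_\setX$, and then $\prox_f$ is the projection onto $\setX$. Unless stated otherwise, $F$ is affine:
\[
F(x)=Mx+q,\qquad\|M\|\le1.
\]
All norms are Euclidean. The bound on $M$ is a normalization, obtained by dividing $F$ and $f$ by a constant.

The smooth gap function of Fukushima~\cite{F92}, with its parameter set to $1$, and the associated merit function are
\[
g(x):=\max_{y\in\RR^d}\Big[\langle F(x),x-y\rangle-f(y)-\tfrac12\|x-y\|^2\Big],\qquad\psi:=g+f.
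\]
The maximum is attained at $y(x):=\prox_f(x-F(x))$. The function $\psi$ is nonnegative, and its zeros are the solutions of (VIP). Zhao, Zhu and Zhang~\cite{ZZZ25} proposed to solve non-monotone problems by applying the proximal gradient (PG) method to $\psi$. We use it with a fixed stepsize, as in Algorithm~\ref{alg:pg}.

\begin{algorithm}[h]
\caption{PG on the gap function}\label{alg:pg}
{\bf Initialization:} $x^0\in\dom\partial f$.
\begin{algorithmic}[1]
\For{$k=0,1,\ldots$}
\State $x^{k+1}:=\prox_{f/5}\big(x^k-\frac15\nabla g(x^k)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Since $\psi$ is non-convex, PG can stop at a stationary point that is not a solution. The results of~\cite{ZZZ25} give linear convergence from a sufficiently low level set of $\psi$, at a rate governed by an error bound constant of $\psi$. This leaves three questions. For which VIs does the method work globally? How fast is it in terms of the conditioning of the VI itself? Can any other method do better?

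\subsection{Non-monotone VI under a regularity condition}

Our only assumption is that a solution is stable under the perturbations
\[
\mbox{(VIP$_w$)}\qquad w\in F(x)+\partial f(x).
\]

\begin{definition}\label{def:reg}
Let $\kappa\ge1$ and $0<r\le\infty$. Problem (VIP) is \emph{$(\kappa,r)$-regular} if there is a $\kappa$-Lipschitz mapping $S:\{w:\|w\|<r\}\to\RR^d$ such that $S(w)$ solves (VIP$_w$). It is \emph{$\kappa$-well-posed} if this holds with $r=\infty$.
\end{definition}

This is Robinson's strong regularity~\cite{R80}, with its modulus and radius made explicit. When $r=\infty$, the point $S(w)$ is the only solution of (VIP$_w$); see Lemma~\ref{lem:stable}. When $r<\infty$, there may be other solutions. The well-posed problems include strongly monotone VIs, nonsingular linear systems, complementarity problems with a P-matrix, and coherently oriented affine VIs over polyhedra~\cite{R92}. For a linear system with $\|M\|=1$, the best $\kappa$ is the usual condition number.

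\begin{example}
Let $\setX=\RR^2_+$ and $F(x)=\frac14(x_1-3x_2,\,x_2)$. The solution of (VIP$_w$) is $x_2=(4w_2)_+$, $x_1=(4w_1+3x_2)_+$, so the problem is well-posed and $x^*=0$. At $x=(1,1)$ we have $\langle F(x),x-x^*\rangle=-\frac14$. Hence there is no Minty solution.
\end{example}

\begin{definition}\label{def:class}
For $r>1$, the class $\mathcal P(\kappa,r)$ consists of the $(\kappa,r)$-regular affine VIs with $\|M\|\le1$, in any dimension, each with an initial point $x^0=S(w^0)$, $\|w^0\|\le1$.

An \emph{algorithm} knows $M$, $q$ and $x^0$, and accesses $f$ through an oracle. A call with input $(\lambda,z)$, $\lambda>0$, returns $\prox_{\lambda f}(z)$ and the value of $f$ at that point. The queries and the output may be arbitrary measurable functions of the earlier answers and a random seed. A point $x$ is an \emph{$\varepsilon$-solution} if $\|x-y(x)\|\le\varepsilon$.
\end{definition}

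The condition $\|w^0\|\le1$ fixes the unit of length, so $\varepsilon$ and $r$ are measured relative to the initial residual.

\subsection{Existing results on gap functions and oracle complexity}

\paragraph{Gap functions.} Classical conditions under which stationary points of gap functions are solutions include a positive definite Jacobian and, on boxes, the P-property; see~\cite{F92,KF98} and~\cite[Chapter~10]{FP03}. The approach of~\cite{ZZZ25} replaces these by level-set error bounds. For affine VIs on polytopes, it also includes a homotopy method, under the assumption that spurious critical values stay away from zero along the whole path. Methods of extragradient type rely instead on Minty or weak Minty solutions; see, e.g.,~\cite{DDJ21}.

The closest upper bound is due to Su, Zhang and Zhao~\cite{SZZ26}; see also~\cite{SZZ26b}. They find the stationary point of a function $E$ with bi-Lipschitz gradient in $O(\kappa^2\log(1/\varepsilon))$ gradient evaluations, by proving a Polyak--{\L}ojasiewicz (PL) inequality for a merit function built from Moreau envelopes. After scaling, this is the special case $M=-I$, $f=E+\frac12\|\cdot\|^2$ of our setting, in which $M$ is symmetric and $f$ is smooth.

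\paragraph{Oracle complexity.} For strongly monotone VIs, the optimal number of operator evaluations is $\Theta(\kappa\log(1/\varepsilon))$~\cite{NS11,IAGM20}. The same order is optimal for general linear systems when products with the matrix and its transpose are both available. Without the transpose there is no dimension-free bound~\cite{DEM26}. Thus the accelerated rate survives constraints, and it also survives non-monotonicity. We show that it does not survive their combination.

Gradient descent is known to be optimal for general smooth PL functions~\cite{YFL23}. That result does not apply here, because gap functions are very special PL functions and an algorithm for (VIP) need not use them.

\subsection{Main contributions and outline of the paper}

(i) {\bf Optimal complexity.} Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following properties.
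\begin{itemize}
\item[{\rm(a)}] Let $\kappa\ge1$ and $C\kappa^2\le r\le\infty$. On every instance in $\mathcal P(\kappa,r)$, Algorithm~\ref{alg:pg} converges to $S(0)$, and
\[
\|x^k-y(x^k)\|^2\le2\psi(x^k)\le\exp\Big(-\frac{k}{C\kappa^2}\Big),\qquad\forall k\ge0.
\]
\item[{\rm(b)}] Let $\kappa\ge C$, $0<\varepsilon\le1/C$ and $1<r\le\infty$. For every randomized algorithm that makes at most $c\,\kappa^2\log(1/\varepsilon)$ oracle calls, there is an instance in $\mathcal P(\kappa,r)$ on which it outputs an $\varepsilon$-solution with probability at most $1/10$. If $r=\infty$, then $M$ can be taken to be a permutation matrix. If $r<\infty$, then $f$ can be taken to be the indicator function of a closed convex set.
\end{itemize}
\end{theorem}

An iteration of Algorithm~\ref{alg:pg} uses two oracle calls, so the bounds match up to an absolute factor. The proofs give $C=10^6$ and $c=10^{-12}$; we have not tried to optimize these values.

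(ii) {\bf An exact description of the class.} An affine VI is well-posed if and only if $\psi$ satisfies a global PL inequality uniformly in $q$ (Corollary~\ref{cor:PL}).

(iii) {\bf Nonlinear mappings.} Every well-posed VI whose mapping has a bounded, Lipschitz Jacobian can be solved from any initial point by a dimension-free number of PG steps (Theorem~\ref{thm:hom}).

Section~\ref{sec:gap} expresses the subgradients of $\psi$ through the transposed VI. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower}, which can be read independently, proves the lower bound. Two computations are deferred to the appendices.

Besides basic convex analysis we use two standard facts. By invariance of domain, a continuous injection from an open subset of $\RR^d$ into $\RR^d$ has open image. By the area formula~\cite[Section~3.3]{EG}, almost every point of $\RR^d$ has at most countably many preimages under a given Lipschitz mapping $\RR^d\to\RR^d$.

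\section{The Gap Function and the Transposed VI}\label{sec:gap}

\subsection{Normal maps}

Write $P=\prox_f$, and let $\setB(z,t)$ be the closed ball with center $z$ and radius $t$. Both $P$ and $I-P$ are nonexpansive, and $m\in\partial f(x)$ if and only if $P(x+m)=x$. In this subsection $F$ may be any $1$-Lipschitz mapping. The \emph{normal map} of (VIP) is
\[
H(z):=F(Pz)+z-Pz.
\]
It is $2$-Lipschitz, and the solutions of (VIP$_w$) are the points $Pz$ with $H(z)=w$. Since $z=Pz-F(Pz)+H(z)$, we have
\begin{equation}\label{eq:z}
\|z-z'\|\le2\|Pz-Pz'\|+\|H(z)-H(z')\|.
\end{equation}
We call a normal map \emph{$\kappa$-stable} on a set if $\|Pz-Pz'\|\le\kappa\|H(z)-H(z')\|$ for all $z,z'$ in that set.

\begin{lemma}\label{lem:stable}
Let (VIP) be $(\kappa,r)$-regular, $x^0=S(w^0)$ and $z^0=x^0+w^0-F(x^0)$. Then $Pz^0=x^0$ and $H(z^0)=w^0$. On the open ball with center $z^0$ and radius $(r-\|w^0\|)/2$ we have $P=S\circ H$, so $H$ is $\kappa$-stable there. Conversely, if $H$ is $\kappa$-stable on $\RR^d$, then (VIP) is $\kappa$-well-posed.
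\end{lemma}

\begin{proof}
The continuous mapping $Z(w)=S(w)+w-F(S(w))$ satisfies $P\circ Z=S$ and $H(Z(w))=w$. It is injective, so its image $\Omega$ is open. On the open ball $O$ of the statement we have $\|H\|<r$. Therefore $\Omega\cap O=\{z\in O:Z(H(z))=z\}$ is also closed in $O$. It contains $z^0$, so $O\subset\Omega$, and $P=S\circ H$ on $O$.

For the converse, \eqref{eq:z} gives $\|z-z'\|\le3\kappa\|H(z)-H(z')\|$. Thus $H$ is injective, and its image is closed and open. So $H$ is a bijection, and we take $S=P\circ H^{-1}$.
\end{proof}

\subsection{Properties of the gap function}

For affine $F$, define the normal map of the transposed problem by
\[
H^\dagger(z):=M^\top Pz+z-Pz.
\]
The next proposition is proved in Appendix~\ref{app:gap}. Its second statement says that the subgradients of $\psi$ are increments of $H^\dagger$.

\begin{proposition}\label{prop:gap}
Let $z\in\RR^d$, $x=Pz$, $s=x-y(x)$ and $e(z):=\nabla g(x)+z-x$.
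\begin{itemize}
\item[{\rm(i)}] $\nabla g$ is $5$-Lipschitz on $\RR^d$.
\item[{\rm(ii)}] $y(x)=P(z-H(z))$ and $e(z)=H^\dagger(z)-H^\dagger(z-H(z))$.
\item[{\rm(iii)}] $\|H(z)\|\le2\|s\|+\|e(z)\|$, and
\[
\|s\|^2\le2\psi(x)\le\min\big\{\|H(z)\|^2,\ 3\|s\|^2+2\|s\|\,\|e(z)\|\big\}.
\]
\item[{\rm(iv)}] Let $x^+=\prox_{f/5}(x-\frac15\nabla g(x))$ and $z^+=x^++5(x-x^+)-\nabla g(x)$. Then
\[
Pz^+=x^+,\qquad2\psi(x^+)\le2\psi(x)-5\|x^+-x\|^2,\qquad\|e(z^+)\|\le10\|x^+-x\|.
\]
\end{itemize}
\end{proposition}

Suppose that $K\ge1$ and that $H^\dagger$ is $K$-stable on a set containing $z$ and $z-H(z)$. Then (ii) gives $\|s\|\le K\|e(z)\|$, and (iii) gives
\begin{equation}\label{eq:PL}
2\psi(Pz)\le5K^2\|e(z)\|^2.
\end{equation}

\section{Identifying the VIs Solvable by Proximal Gradient}\label{sec:upper}

Given $z^0$, let $z^{k+1}=(z^k)^+$ as in Proposition~\ref{prop:gap}(iv). Then $x^k=Pz^k$ are the iterates of Algorithm~\ref{alg:pg}, and each $z^k$ is a continuous function of $z^0$.

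\subsection{Convergence under stability of the transposed VI}

\begin{lemma}\label{lem:conv}
Let $K\ge1$ and $R\ge\|H(z^0)\|$, and suppose that $H^\dagger$ is $K$-stable on $\setB(z^0,40KR)$. Put $\rho_k=\sqrt{2\psi(x^k)}$. Then $z^k$ converges to a zero $z^\infty$ of $H$, and for all $k\ge0$,
\begin{align*}
\rho_k^2&\le R^2\big(1+(10K)^{-2}\big)^{-k},&\|H(z^{k+1})\|&\le7\rho_k,\\
\|z^k-z^0\|&\le30KR,&\|z^{k+1}-z^\infty\|&\le27K\rho_k.
\end{align*}
\end{lemma}

\begin{proof}
Let $\Delta_k=\|x^{k+1}-x^k\|$. By Proposition~\ref{prop:gap}, $\rho_0\le R$ and
\begin{equation}\label{eq:dec}
\rho_k^2\ge\rho_{k+1}^2+5\Delta_k^2.
\end{equation}
Hence $\Delta_k\le\rho_k/2$ and $\|H(z^{k+1})\|\le2\rho_{k+1}+10\Delta_k\le7\rho_k$.

We show by induction that $\Delta_k\le10K(\rho_k-\rho_{k+1})$. If this holds for all smaller indices, then $\|x^{k+1}-x^0\|\le10KR+R/2$, and \eqref{eq:z} gives $\|z^{k+1}-z^0\|\le29KR$. So $z^{k+1}$ and $z^{k+1}-H(z^{k+1})$ both lie in $\setB(z^0,40KR)$. By~\eqref{eq:PL} and Proposition~\ref{prop:gap}(iv),
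\begin{equation}\label{eq:PLstep}
\rho_{k+1}^2\le500K^2\Delta_k^2.
\end{equation}
The function $t\mapsto\sqrt{t^2+5\Delta_k^2}-t$ is nonincreasing. Therefore
\[
\rho_k-\rho_{k+1}\ge\big(\sqrt{500K^2+5}-\sqrt{500K^2}\big)\Delta_k\ge\frac{\Delta_k}{10K},
\]
which completes the induction.

Together, \eqref{eq:dec} and~\eqref{eq:PLstep} give the rate for $\rho_k$. For $j\ge k$, inequality~\eqref{eq:z} gives $\|z^{k+1}-z^{j+1}\|\le20K\rho_k+7\rho_k+7\rho_j$. The remaining claims follow.
\end{proof}

\subsection{From the VI to its transpose}

Regularity is a property of $H$, whereas Lemma~\ref{lem:conv} needs a property of $H^\dagger$. Over a polyhedron, invariance of well-posedness under transposition follows from Robinson's determinant criterion~\cite{R92}. We need a quantitative statement for general $f$, and we obtain it by running PG on the transposed problem. The use of descent trajectories as a retraction onto the zero set goes back to {\L}ojasiewicz~\cite{L63}.

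\begin{lemma}\label{lem:transp}
Let $\kappa\ge1$ and $t>0$. If $H$ is $\kappa$-stable on $\setB(\bar z,250\kappa t)$, then $H^\dagger$ is $30\kappa$-stable on $\setB(\bar z,t)$.
\end{lemma}

\begin{proof}
Fix $z,z'\in\setB(\bar z,t)$, and let $\|v-H^\dagger(z')\|\le t$. The VI with mapping $M^\top x-v$ has normal map $H^\dagger-v$, and its transposed normal map is $H-q$. Every $z^0\in\setB(\bar z,t)$ satisfies
\[
\|H^\dagger(z^0)-v\|\le5t,\qquad\setB(z^0,200\kappa t)\subset\setB(\bar z,250\kappa t).
\]
So Lemma~\ref{lem:conv} applies to this VI with $K=\kappa$ and $R=5t$. The iterates converge uniformly in $z^0$, and their limit $\Phi_v(z^0)$ defines a continuous mapping
\[
\Phi_v:\setB(\bar z,t)\to(H^\dagger)^{-1}(v).
\]
The same lemma with $R=\|H^\dagger(z^0)-v\|$ gives $\|\Phi_v(z^0)-z^0\|\le30\kappa\|H^\dagger(z^0)-v\|$.

For almost every $v$, the set $(H^\dagger)^{-1}(v)$ is countable. The image of $\Phi_v$ is connected, so for such $v$ it is a single point. Consequently,
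\[
\|Pz-Pz'\|\le\|z-z'\|\le30\kappa\big(\|H^\dagger(z)-v\|+\|H^\dagger(z')-v\|\big).
\]
Let $v\to H^\dagger(z')$ through such values.
\end{proof}

\subsection{Linear convergence and the PL inequality}

Lemma~\ref{lem:transp} with $t=1200\kappa R$ and Lemma~\ref{lem:conv} with $K=30\kappa$ give the following result.

\begin{theorem}\label{thm:local}
Let $\kappa\ge1$, $R>0$ and $\|H(z^0)\|\le R$. Suppose that $H$ is $\kappa$-stable on $\setB(z^0,3\cdot10^5\kappa^2R)$. Then $z^k$ converges to a zero of $H$, $\|z^k-z^0\|\le900\kappa R$, and
\[
\tfrac1{49}\|H(z^{k+1})\|^2\le2\psi(x^k)\le R^2\big(1+(300\kappa)^{-2}\big)^{-k},\qquad\forall k\ge0.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
If $r\ge10^6\kappa^2$, then $(r-1)/2>3\cdot10^5\kappa^2$. By Lemma~\ref{lem:stable}, Theorem~\ref{thm:local} applies with $R=1$, and the limit of $x^k$ is $Pz^\infty=S(H(z^\infty))=S(0)$. The stated bounds follow from Proposition~\ref{prop:gap}(iii) and the inequality $1+t\ge\exp(t/2)$ on $[0,1]$.
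\end{proof}

Well-posedness does not depend on $q$. The next corollary shows that it is also necessary for a PL inequality that does not depend on $q$. Here $\psi_q$ is the merit function of the VI with constant term $q$, and $\partial\psi=\nabla g+\partial f$.

\begin{corollary}\label{cor:PL}
Fix $M$ and $f$. The following statements are equivalent.
\begin{itemize}
\item[{\rm(i)}] (VIP) is $\kappa$-well-posed for some $\kappa\ge1$.
\item[{\rm(ii)}] There is $\mu\in(0,1]$ such that $\mu\,\psi_q(x)\le\dist^2(0,\partial\psi_q(x))$ for all $q\in\RR^d$ and $x\in\dom\partial f$.
\end{itemize}
More precisely, {\rm(i)} implies {\rm(ii)} with $\mu=1/(2250\kappa^2)$, and {\rm(ii)} implies {\rm(i)} with $\kappa=30\sqrt{2/\mu}$.
\end{corollary}

\begin{proof}
Note that $\partial\psi(x)=\{e(z):Pz=x\}$. Under (i), Lemmas~\ref{lem:stable} and~\ref{lem:transp} show that $H^\dagger$ is $30\kappa$-stable on $\RR^d$. Then (ii) is~\eqref{eq:PL}.

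Assume (ii). Given $z$ and $z'$, choose $q$ so that $H(z)=z-z'$. Proposition~\ref{prop:gap} gives
\[
\tfrac\mu2\|Pz-Pz'\|^2\le\mu\,\psi_q(Pz)\le\|e(z)\|^2=\|H^\dagger(z)-H^\dagger(z')\|^2.
\]
So $H^\dagger$ is $\sqrt{2/\mu}$-stable on $\RR^d$. Apply Lemma~\ref{lem:transp} with $M^\top$ in place of $M$, and then Lemma~\ref{lem:stable}.
\end{proof}

\subsection{A homotopy continuation method for nonlinear mappings}

In this subsection $F$ is differentiable, $\|\nabla F\|\le1$, and the Jacobian $\nabla F$ is $L$-Lipschitz with $L>0$. As in~\cite{ZZZ25}, we apply PG along a path of problems. Our path shifts the constant term, and each stage is an inexact Newton step; see Algorithm~\ref{alg:hom}. Let $n_\kappa=O(\kappa^2)$ be the least integer with
\[
7\big(1+(600\kappa)^{-2}\big)^{-(n_\kappa-1)/2}\le\tfrac14.
\]

\begin{algorithm}[h]
\caption{PG with homotopy continuation}\label{alg:hom}
{\bf Initialization:} $z_0\in\RR^d$, $R:=\|H(z_0)\|>0$, $J:=\lceil2\cdot10^7L\kappa^3R\rceil$.
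\begin{algorithmic}[1]
\For{$j=1,2,\ldots$}
\State $w_j:=(1-j/J)_+H(z_0)$ and $\bar x:=Pz_{j-1}$.
\State $\bar F(x):=F(\bar x)+\nabla F(\bar x)(x-\bar x)-w_j$.
\State Obtain $z_j$ from $z_{j-1}$ by $n_\kappa$ steps $z\mapsto z^+$ for the VI with mapping $\bar F$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:hom}
Let (VIP) be $\kappa$-well-posed and $0<\varepsilon<R$. Algorithm~\ref{alg:hom} finds $z$ with $\|H(z)\|\le\varepsilon$, and hence $\|Pz-x^*\|\le\kappa\varepsilon$, within
\[
O\big(\kappa^2\,[\,1+L\kappa^3R+\log(R/\varepsilon)\,]\big)
\]
PG steps.
\end{theorem}

\begin{proof}
Let $\nu=10^{-7}/(L\kappa^3)$. We claim that $\|H(z_{j-1})-w_j\|\le R'$ with $0<R'\le\nu$ implies $\|H(z_j)-w_j\|\le R'/2$.

Let $\bar H$ be the normal map for $\bar F$. The mapping $F-\bar F$ is $\frac1{2\kappa}$-Lipschitz on $\setB(\bar x,\frac1{2L\kappa})$, and $H$ is $\kappa$-stable on $\RR^d$. Thus $\bar H$ is $2\kappa$-stable on $\setB(z_{j-1},\frac1{2L\kappa})$. This radius exceeds $3\cdot10^5(2\kappa)^2R'$, and $\bar H(z_{j-1})=H(z_{j-1})-w_j$. Theorem~\ref{thm:local} gives $\|\bar H(z_j)\|\le R'/4$ and $\|z_j-z_{j-1}\|\le1800\kappa R'$. Hence
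\[
\|H(z_j)-w_j\|\le\tfrac14R'+\tfrac L2(1800\kappa R')^2\le\tfrac12R',
\]
as claimed.

Since $2R/J\le\nu$, induction gives $\|H(z_j)-w_j\|\le R/J$ for $j\le J$. For $j\ge J$ we have $w_j=0$, so $\|H(z_{J+i})\|\le2^{-i}R/J$ for all $i\ge0$.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}

The hard instance encodes the piecewise linear equation
\begin{equation}\label{eq:core}
\zeta+B^\top\zeta_+=(1,0,\dots,0)^\top.
\end{equation}
We choose $B$ so that the equation has condition number $O(1/\delta)$, and yet any vector with a small residual must extend over about $1/\delta^2$ coordinates. A product with $B^\top$ advances by only one coordinate, but a product with $B$ would reach all coordinates at once. The oracle of a convex function normally provides both products, because Hessians are symmetric. We therefore build a function whose oracle provides the product with $B$ only on coordinates that have already been discovered. Hardness thus comes from withholding a transpose, as it does for linear systems in~\cite{DEM26}, but here the instance itself withholds it.

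\subsection{The matrix}

Fix $\delta\in(0,\frac12]$ and an integer $N\ge2$. For $p\in\RR^N$, define the moving averages
\[
\pi_0=0,\qquad\pi_i=(1-\delta)\pi_{i-1}+\delta p_i\quad(1\le i\le N).
\]
With the convention $p_{N+1}=0$, define $B\in\RR^{N\times N}$ by
\[
(Bp)_i=(1+\delta)\pi_i-p_i-p_{i+1}.
\]
Then $(Bp)_i$ depends only on $p_1,\dots,p_{i+1}$. Young's inequality gives $\|\pi\|\le\|p\|$, so $\|B\|\le4$. The next lemma is proved in Appendix~\ref{app:matrix}.

\begin{lemma}\label{lem:matrix}
{\rm(i)} For every diagonal matrix $D$ with entries in $[0,1]$, the matrix $I+DB$ is invertible and $\|(I+DB)^{-1}\|\le11/\delta$.

{\rm(ii)} For each $1\le n<N$ there is a nonnegative vector $b\in\RR^N$ with
\[
b_1=1,\qquad(Bb)_i=-b_i\quad(i\le n),\qquad\|b\|\le1.1\exp(\delta^2n).
\]
\end{lemma}

\subsection{A well-posed VI that hides the transpose}

Define $\Lambda(\alpha,\beta)=\int_0^\alpha(\beta-|t|)_+\,dt$ on $\RR^2$. Its partial derivatives are
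\[
\partial_\alpha\Lambda=(\beta-|\alpha|)_+,\qquad\partial_\beta\Lambda=\operatorname{sign}(\alpha)\min\{|\alpha|,\beta_+\}.
\]
Thus $\nabla\Lambda$ is $2$-Lipschitz, $|\Lambda|\le\beta_+^2/2$, and
\begin{equation}\label{eq:dead}
\Lambda(\alpha,\beta)=0\quad\mbox{and}\quad\nabla\Lambda(\alpha,\beta)=0\qquad\mbox{for all $\alpha$, whenever $\beta\le0$.}
\end{equation}

Fix $\varepsilon\in(0,\frac13]$ and put $\theta=\delta\varepsilon/600$ and $\eta=\theta/\sqrt N$. Let $U=[u_1,\dots,u_N]\in\RR^{d\times N}$ have orthonormal columns. The variable of the VI is $x=(p,\zeta,\xi)\in\RR^{3d}$. Set
\[
\alpha_i(p)=(BU^\top p)_i,\qquad\beta_i(\zeta)=\langle u_i,\zeta\rangle-\eta\|\zeta\|,
\]
and define, for $1\le n\le N$,
\begin{equation}\label{eq:inst}
f_n(x)=20\|p\|^2+20\|\zeta\|^2+\sum_{i=1}^n\Lambda\big(\alpha_i(p),\beta_i(\zeta)\big),\qquad F(x)=(\zeta-u_1,\ \xi,\ p).
\end{equation}
The hard instance is $(F,f)$ with $f=f_N$ and $x^0=0$. Its matrix $M$ is a cyclic permutation of the three blocks. Write $T=F+\nabla f$. The third block of the equation $T(x)=0$ forces $p=0$, and the second only determines $\xi$. Up to the small threshold $\eta\|\zeta\|$, the first block is then~\eqref{eq:core} in the basis $U$.

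\begin{lemma}\label{lem:inst}
\begin{itemize}
\item[{\rm(i)}] Each $f_n$ is convex, $\nabla f_n$ is $80$-Lipschitz, $f_n(0)=0$ and $\nabla f_n(0)=0$.
\item[{\rm(ii)}] $T$ is a bijection of $\RR^{3d}$, $\|T(0)\|=1$, and $T^{-1}$ is $K$-Lipschitz with $K:=10^5/\delta$.
\item[{\rm(iii)}] Let $n<N$. If $\|T(x)\|\le3\varepsilon$ and $\beta_i(\zeta)\le0$ for all $i>n$, then $160\,\varepsilon\exp(\delta^2n)\ge1$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $h,h'\in\RR^N$ have entries $\partial_\alpha\Lambda(\alpha_i,\beta_i)$ and $\partial_\beta\Lambda(\alpha_i,\beta_i)$ for $i\le n$, and zero entries for $i>n$. The gradient of the sum in~\eqref{eq:inst} with respect to $(p,\zeta)$ is
\[
\big(UB^\top h,\ Uh'\big)-\Big(0,\ \eta\langle\mathbf 1,h'\rangle\frac{\zeta}{\|\zeta\|}\Big).
\]
At $\zeta=0$ it is zero, because the sum is $O(\|\zeta\|^2)$.

The mapping $(p,\zeta)\mapsto(\alpha,\beta)$ is $4$-Lipschitz. So $(h,h')$ is $8$-Lipschitz, and the first term is $32$-Lipschitz. For the second term we use
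\[
\|h'\|\le\|\beta_+\|\le\|\zeta\|,\qquad\Big\|\frac{\zeta}{\|\zeta\|}-\frac{\tilde\zeta}{\|\tilde\zeta\|}\Big\|\le\frac{2\|\zeta-\tilde\zeta\|}{\|\zeta\|}.
\]
These show that it is Lipschitz with constant at most $10\theta\le1$. Hence the sum has a $33$-Lipschitz gradient. The quadratic part has Hessian $40I$ in $(p,\zeta)$, and (i) follows.

(ii) From now on $h=h(p,\zeta)$ refers to $f=f_N$. The equation $T(x)=w=(w_1,w_2,w_3)$ reads
\begin{equation}\label{eq:blocks}
p=w_3,\qquad G_p(\zeta):=\zeta+UB^\top h(p,\zeta)=u_1+w_1-40p,\qquad\xi=w_2-\nabla_\zeta f(x),
\end{equation}
where $\nabla_\zeta f$ does not depend on $\xi$.

Each $h_i$ is a nondecreasing, $1$-Lipschitz function of $\beta_i$. So for fixed $p$ we have $h(p,\zeta)-h(p,\tilde\zeta)=D(\beta(\zeta)-\beta(\tilde\zeta))$ for some diagonal $D$ with entries in $[0,1]$. The matrix $I+UB^\top DU^\top$ acts as $(I+DB)^\top$ on the range of $U$ and as the identity on its orthogonal complement. Lemma~\ref{lem:matrix}(i) therefore gives
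\[
\|G_p(\zeta)-G_p(\tilde\zeta)\|\ge\Big(\frac\delta{11}-4\theta\Big)\|\zeta-\tilde\zeta\|\ge\frac\delta{12}\|\zeta-\tilde\zeta\|.
\]
Thus $G_p$ is injective with closed and open image, so it is a bijection. By~\eqref{eq:blocks}, so is $T$.

Let $T(\tilde x)=\tilde w$. Since $G_p(\zeta)$ is $16$-Lipschitz in $p$,
\begin{equation}\label{eq:zeta}
\|\zeta-\tilde\zeta\|\le\frac{12}\delta(1+40+16)\|w-\tilde w\|=\frac{684}\delta\|w-\tilde w\|.
\end{equation}
By~\eqref{eq:blocks} and (i), $\|x-\tilde x\|\le(1+81\cdot685/\delta)\|w-\tilde w\|\le K\|w-\tilde w\|$. Finally, $T(0)=(-u_1,0,0)$.

(iii) Let $w=T(x)$, so that $\|w_1\|,\|p\|\le3\varepsilon$. Inequality~\eqref{eq:zeta} with $\tilde x=0$ gives $\|\zeta\|\le1368/\delta$, and hence $\theta\|\zeta\|\le3\varepsilon$. Take $b$ from Lemma~\ref{lem:matrix}(ii). Since $h_i=0$ for $i>n$, we have $\langle Bb,h\rangle=-\langle b,h\rangle$. Using $b\ge0$ and $h_i\ge\beta_i-|\alpha_i|$, we obtain
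\[
\langle Ub,G_p(\zeta)\rangle=\sum_ib_i\big(\langle u_i,\zeta\rangle-h_i\big)\le\sum_ib_i\big(|\alpha_i|+\eta\|\zeta\|\big)\le\|b\|\big(4\|p\|+\theta\|\zeta\|\big)\le15\varepsilon\|b\|.
\]
On the other hand, \eqref{eq:blocks} and $b_1=1$ give $\langle Ub,G_p(\zeta)\rangle\ge1-123\varepsilon\|b\|$. Hence $1\le138\varepsilon\|b\|\le160\,\varepsilon\exp(\delta^2n)$.
\end{proof}

\subsection{Passing to a VI over a convex set}

Given $1<r<\infty$, put $a=1/(160K(r+1))$ and
\[
\setX_n=\{(x,\tau)\in\RR^{3d}\times\RR:\tau\ge af_n(x)\},\qquad\setX=\setX_N,\qquad\widehat F(x,\tau)=(F(x),1/a).
\]
The mapping $\widehat F$ is affine, and its matrix has norm $1$.

\begin{lemma}\label{lem:set}
For $\|(w,\omega)\|<r$, the inclusion $(w,\omega)\in\widehat F(x,\tau)+\partial\mathcal I_\setX(x,\tau)$ has a unique solution. This solution is a $4K$-Lipschitz function of $(w,\omega)$ and satisfies $\|T(x)\|\le\sqrt2\,\|(w,\omega)\|$. For $(w,\omega)=(T(0),0)$ it is the origin.
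\end{lemma}

\begin{proof}
At a boundary point, the normal cone of $\setX$ is $\{\mu(a\nabla f(x),-1):\mu\ge0\}$. The last coordinate of the inclusion forces $\mu=1/a-\omega>0$. So the inclusion is equivalent to
\[
\tau=af(x),\qquad x=T^{-1}\big(w+a\omega\nabla f(x)\big).
\]
The right side of the second equation is a contraction in $x$ with constant $80Kar\le\frac12$. It sends $0$ to a point of norm at most $K(r+1)$. Its unique fixed point therefore lies in $\setB(0,2K(r+1))$.

On this ball $a\|\nabla f\|\le1$, so $\|T(x)\|\le\|w\|+|\omega|$. For two perturbations and their solutions,
\[
\|x-\tilde x\|\le K\big(\|w-\tilde w\|+|\omega-\tilde\omega|\big)+\tfrac12\|x-\tilde x\|,\qquad|\tau-\tilde\tau|\le\|x-\tilde x\|.
\]
This gives the Lipschitz constant $\sqrt2\cdot2\sqrt2K=4K$. The last claim follows from $f(0)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

We hide the coordinates by a random rotation, in the manner of~\cite{WS16,CDHS20}. Let $\kappa\ge10^6$ and $\varepsilon\le10^{-6}$, and consider an algorithm that makes $k\le10^{-12}\kappa^2\log(1/\varepsilon)$ calls. Append one further call, which computes $y(\cdot)$ at the output. Set
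\[
n=k+1,\qquad N=n+1,\qquad\delta=4\cdot10^5/\kappa,\qquad d=N+\lceil10N^2/\eta^2\rceil.
\]
Fix $u_1$, and let $u_2,\dots,u_N$ be a uniformly random orthonormal system in $u_1^\perp$. Use the instance $(F,f)$ if $r=\infty$ and $(\widehat F,\mathcal I_\setX)$ if $r<\infty$, in both cases started at the origin. Since $4K=\kappa$, Lemmas~\ref{lem:inst} and~\ref{lem:set} show that the instance belongs to $\mathcal P(\kappa,r)$. The data given to the algorithm do not depend on $u_2,\dots,u_N$. We condition on its random seed.

\smallskip
\emph{Step 1: A simulated run.} Answer the $j$th call using $f_j$ in place of $f$, or $\setX_j$ in place of $\setX$. The function $f_j$ is determined by $u_1,\dots,u_{j+1}$. Hence the $j$th query is a function of $u_1,\dots,u_j$.

Let $\bar\zeta^j$ and $\zeta^j$ be the $\zeta$-blocks of the $j$th query and of its answer. Reflect the $\zeta$-block in the subspace $\spn\{u_1,\dots,u_j,\bar\zeta^j\}$, leaving the other blocks unchanged. This preserves $f_j$ and the query. The proximal point is unique, so $\zeta^j$ lies in this subspace.

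Let $v_j$ be the normalized component of $\bar\zeta^j$ orthogonal to $u_1,\dots,u_j$, with $v_j=0$ if this component vanishes. Then
\[
|\langle u_i,\zeta^j\rangle|\le|\langle u_i,v_j\rangle|\,\|\zeta^j\|\qquad(i>j).
\]
Given $u_1,\dots,u_j$, the vector $v_j$ is fixed and $u_i$ is uniform on the unit sphere of a space of dimension $d-j$. So $\mathbb E\langle u_i,v_j\rangle^2\le1/(d-N)$. By Markov's inequality and a union bound, with probability at least $9/10$ we have $|\langle u_i,v_j\rangle|\le\eta$ for all $j<i\le N$. On this event,
\begin{equation}\label{eq:good}
\beta_i(\zeta^j)\le0\qquad\mbox{for all }1\le j<i\le N.
\end{equation}

\emph{Step 2: The simulated run is the true run.} Suppose that~\eqref{eq:good} holds. By~\eqref{eq:dead}, the functions $f$ and $f_j$ have the same value and the same gradient at the $j$th answer. That answer therefore satisfies the optimality conditions of the true proximal or projection problem, and by convexity it is the true answer. By induction on $j$, the two runs coincide.

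\smallskip
\emph{Step 3: The output is not an $\varepsilon$-solution.} In any affine VI, the point $y(x)$ solves (VIP$_w$) with $w=(I-M)(x-y(x))$. If the output is an $\varepsilon$-solution, then the $n$th answer solves a perturbed problem whose perturbation has norm at most $2\varepsilon$. Thus its $x$-part satisfies $\|T(x)\|\le3\varepsilon$, where we use Lemma~\ref{lem:set} if $r<\infty$.

If~\eqref{eq:good} also holds, Lemma~\ref{lem:inst}(iii) applies. Since $\delta^2k\le\frac12\log(1/\varepsilon)$ and $\delta^2\le\frac14$, it gives
\[
1\le160\,\varepsilon\exp\big(\delta^2(k+1)\big)\le160\exp(1/4)\sqrt\varepsilon<1,
\]
a contradiction.

For each seed, the algorithm therefore succeeds with probability at most $1/10$ over $U$. By Fubini's theorem, there is a fixed $U$ for which it succeeds with probability at most $1/10$ over the seed. \qed

\begin{remark}
For VIs over sets, the lower bound is proved for every finite radius $r$, however large, with constants independent of $r$. For $r=\infty$ the hard instance uses a smooth convex $f$. Also, the hard matrix $M$ is not symmetric, so the theorem does not determine the complexity of the gradient systems studied in~\cite{SZZ26}.
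\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

Write $y=y(x)$, $m=z-x\in\partial f(x)$ and $m'=s-F(x)\in\partial f(y)$.

(i) At every $x\in\RR^d$, Danskin's theorem gives
\[
\nabla g(x)=F(x)+M^\top s-s=M^\top(x-y)-m'.
\]
The mapping $x\mapsto x-F(x)$ is $2$-Lipschitz, and $y$ and $m'$ are its images under $P$ and $I-P$. Hence $\nabla g$ is Lipschitz with constant $1+2+2$.

(ii) We have $y+m'=x-F(x)=z-H(z)$. Therefore
\[
e(z)=(M^\top x+m)-(M^\top y+m')=H^\dagger(z)-H^\dagger(z-H(z)).
\]

(iii) The formula for $\nabla g$ gives $H(z)=e(z)+(I-M^\top)s$, which proves the first claim. Next,
\[
\psi(x)=\langle F(x),s\rangle+f(x)-f(y)-\tfrac12\|s\|^2,\qquad\langle m',s\rangle\le f(x)-f(y)\le\langle m,s\rangle.
\]
Hence $\|s\|^2\le2\psi(x)\le2\langle H(z),s\rangle-\|s\|^2$. The right side is at most $\|H(z)\|^2$. By the first claim, it is also at most $3\|s\|^2+2\|s\|\|e(z)\|$.

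(iv) The vector $m^+=5(x-x^+)-\nabla g(x)$ belongs to $\partial f(x^+)$, so $Pz^+=x^+$. The decrease of $\psi$ follows by adding the inequalities
\[
f(x^+)\le f(x)+\langle m^+,x^+-x\rangle,\qquad g(x^+)\le g(x)+\langle\nabla g(x),x^+-x\rangle+\tfrac52\|x^+-x\|^2.
\]
Finally, $e(z^+)=\nabla g(x^+)-\nabla g(x)+5(x-x^+)$, and (i) gives the last bound. \qed

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

(i) Let $v=(I+DB)p$, and let $D_i$ be the diagonal entries of $D$. Then
\[
v_i=(1-D_i)\,p_i+D_i\big[(1+\delta)\pi_i-p_{i+1}\big].
\]
In the variables $\pi$,
\[
p_i=\frac{\pi_i-(1-\delta)\pi_{i-1}}\delta,\qquad(1+\delta)\pi_i-p_{i+1}=\frac{(1+\delta^2)\pi_i-\pi_{i+1}}\delta\quad(i<N),
\]
and for $i=N$ the bracket equals $(1+\delta)\pi_N$. So the matrix of $\pi\mapsto v$ is strictly diagonally dominant by rows, and $I+DB$ is invertible. By continuity from $D=0$, its determinant is positive for all admissible $D$.

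The determinant and the adjugate of $I+DB$ are affine in each $D_i$ separately. As in the theory of interval matrices~\cite{Ro89}, it follows that $(I+DB)^{-1}$ is a convex combination of the inverses obtained with all $D_i\in\{0,1\}$. It suffices to treat that case.

If $D_i=0$, then $p_i=v_i$. Split $\{i:D_i=1\}$ into maximal intervals $Q=\{j,\dots,l\}$. Put $v_{N+1}=0$ and $\gamma=1/(1+\delta^2)$. On each interval,
\[
(1+\delta)\pi_l=v_l+v_{l+1},\qquad\pi_i=\gamma^{l-i}\pi_l+\delta\sum_{t=i}^{l-1}\gamma^{t-i+1}v_t\quad(j\le i\le l).
\]
The pairs $\{l,l+1\}$ of different intervals are disjoint, so $\sum_Q\pi_l^2\le2\|v\|^2$. Since $\sum_{t\ge1}\gamma^{2t}\le\sum_{t\ge1}\gamma^t=\delta^{-2}$, the inequalities of Young and Cauchy--Schwarz give
\[
\|\pi_Q\|\le\frac{\sqrt2\,|\pi_l|+\|v_Q\|}\delta,\qquad|\pi_j|\le|\pi_l|+\|v_Q\|.
\]
Let $l'$ be the right end of the preceding interval, or $0$ if there is none. We have $p_i=v_i$ for $l'<i<j$, so the definition of $\pi$ gives
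\[
|\pi_{j-1}|\le|\pi_{l'}|+\Big(\sum_{l'<i<j}v_i^2\Big)^{1/2}.
\]
Summing squares over the intervals, we obtain
\[
\Big(\sum_Q\|\pi_Q\|^2\Big)^{1/2}\le\frac3\delta\|v\|,\qquad\Big(\sum_Q\pi_j^2\Big)^{1/2}\le\frac52\|v\|,\qquad\Big(\sum_Q\pi_{j-1}^2\Big)^{1/2}\le\frac52\|v\|.
\]

Now split the coordinates of $p$ into three groups.
\begin{itemize}
\item Those with $D_i=0$ have norm at most $\|v\|$.
\item The left ends $p_j=(\pi_j-(1-\delta)\pi_{j-1})/\delta$ have norm at most $5\|v\|/\delta$.
\item The others satisfy $p_i=(1+\delta)\pi_{i-1}-v_{i-1}$, with $i-1$ in the same interval as $i$. They have norm at most $(\frac9{2\delta}+1)\|v\|$.
\end{itemize}
Since $\delta\le\frac12$, these bounds add up to $\|p\|\le11\|v\|/\delta$.

(ii) Let $b_1=1$, $b_{i+1}=\delta(1+\delta)(1+\delta^2)^{i-1}$ for $1\le i\le n$, and $b_i=0$ for $i>n+1$. By induction, the moving averages of $b$ are $\pi_i=\delta(1+\delta^2)^{i-1}$ for $1\le i\le n$. Thus $b_{i+1}=(1+\delta)\pi_i$ and $(Bb)_i=-b_i$ for $i\le n$. Moreover,
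\[
\|b\|^2=1+\delta^2(1+\delta)^2\,\frac{(1+\delta^2)^{2n}-1}{2\delta^2+\delta^4}\le\frac98\exp(2\delta^2n),
\]
which gives the stated bound. \qed

\end{document}
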